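# Chain Graph Interpretations and Their Relations: A Short Proof of the Translation Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sonntag and Peña determined when the independence model of a multivariate regression chain graph can be represented by a Lauritzen-Wermuth-Frydenberg or an Andersson-Madigan-Perlman chain graph, and vice versa. Their proof rests on forbidden subgraphs and iterative case analyses. In this article we give a short proof of all four conditions. Three of them follow from one observation: an equivalent graph, even one of another interpretation, shows where a component can be split. The fourth is a chordality argument. The same observation also gives a direct proof of their theorem that Markov equivalent Andersson-Madigan-Perlman chain graphs are connected by feasible splits and mergings.

*Keywords:* Chain graphs, Markov equivalence, feasible splits, Lauritzen-Wermuth-Frydenberg interpretation, Andersson-Madigan-Perlman interpretation, multivariate regression interpretation.

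## 1. Introduction

A chain graph (CG) describes conditional independences by means of directed and non-directed edges. There are three common ways to read it: the Lauritzen-Wermuth-Frydenberg (LWF) interpretation [6, 8], the Andersson-Madigan-Perlman (AMP) interpretation [2] and the multivariate regression (MVR) interpretation [4]. They agree on directed acyclic graphs (DAGs) but not in general. One may therefore ask when a CG can be *translated*, i.e. when some CG of another interpretation represents exactly the same independence model.

Andersson et al. answered this for translations from LWF CGs to DAGs [1] and from AMP CGs to LWF CGs [2]. Sadeghi answered it for translations from regression graphs to DAGs [11]. Sonntag and Peña then settled the four directions that involve MVR CGs [12, Theorems 14, 19, 21 and 24]. These four statements are the theorem that we reprove. The two directions between LWF and AMP CGs are not part of it, and we do not treat them.

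Three of the four conditions refer to a CG that admits no feasible split, and the hard part is their necessity. In [12] this takes six lemmas, which search the CG for obstructions to a translation, in part through arguments that restart repeatedly. We start instead from a supposed translation $H$ and use the order of the components of $H$ to write down a split in one step. For two AMP CGs, a choice of this kind already appears in [12, Lemma 13]. What we add is that the choice also works when the two graphs have different interpretations, and that this makes all six lemmas unnecessary.

Another closely related work is that of Peña [9]. He characterized Markov equivalence in a family containing both AMP and MVR CGs, and showed that each equivalence class has a unique maximal set of node pairs joined by directed edges. We do not use those results.

The article provides:

- A short proof of the four translation conditions (Theorem 4). Besides the standard route form of the separation criteria, it uses two classical theorems, due to Frydenberg and Dirac. Both are needed only for the sufficiency of the LWF to MVR condition.
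- A direct proof that Markov equivalent AMP CGs are connected by feasible splits and mergings (Theorem 6, first proved in [12, Theorem 3]).

Section 2 fixes the notation and Section 3 presents the lemma on splits. Section 4 states the translation conditions, Section 5 treats sequences of splits and mergings, and Section 6 concludes. Appendix A contains the proofs for Sections 2 and 3, and Appendices B and C those for Sections 4 and 5. The proof of the main theorem is complete at the end of Appendix B.

## 2. Notation

Graphs have a common finite node set and at most one edge between two nodes. An edge is either *directed*, $A\to B$, or *non-directed*, $A-B$. Non-directed edges are usually drawn undirected in LWF and AMP CGs and bidirected in MVR CGs. We use one symbol for both.

A *CG* is a graph without semi-directed cycles. Equivalently, its nodes can be given integer *ranks* $h$ such that $h(A)<h(B)$ whenever $A\to B$, and $h(A)=h(B)$ whenever $A-B$. We fix ranks for each CG and say that $A$ is *earlier* than $B$, or $B$ *later* than $A$, if $h(A)<h(B)$. The edge between two adjacent nodes is determined by their ranks.

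We write $pa_G(B)=\{A: A\to B\}$, $nb_G(B)=\{A: A-B\}$ and $bd_G(B)=pa_G(B)\cup nb_G(B)$. For a set $S$, the sets $pa_G(S)$ and $nb_G(S)$ are the corresponding unions with $S$ removed. A set is *complete* if its nodes are pairwise adjacent. It is *connected* if any two of its nodes are joined inside it by a path of non-directed edges. A *component* is a maximal connected set.

The *moral closure* $(G_{cl(K)})^m$ of a component $K$ is the undirected graph on $K\cup pa_G(K)$ in which two nodes are adjacent if they are adjacent in $G$ or both lie in $pa_G(K)$. An undirected graph is *chordal* if it has no chordless cycle of length four or more.

A *route* is a sequence of nodes, possibly with repetitions, in which consecutive nodes are adjacent. Its *sections* are its maximal subroutes without directed edges, and may be single nodes. A *collider section* is flanked by two directed edges that both point to it.

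In an AMP or MVR CG, an occurrence of $B$ on a route is a *collider* if it has one of the forms
$$A\to B\leftarrow C,\qquad A\to B-C,\qquad A-B\leftarrow C,$$
or, in an MVR CG only, the form $A-B-C$. All other occurrences, including the endpoints, are *non-colliders*. Given a set $Z$, a route is *$Z$-open*

- in an AMP or MVR CG, if all its colliders are in $Z$ and all its non-colliders are outside $Z$;
- in an LWF CG, if its collider sections meet $Z$ and its other sections avoid $Z$.

For disjoint sets $Z_1,Z_2,Z$, we say that $Z$ *separates* $Z_1$ and $Z_2$ if no $Z$-open route joins them. The *independence model* of a CG is its set of separations. Two CGs, of the same or of different interpretations, are *Markov equivalent* if their independence models coincide. On a DAG the three criteria are identical.

These are the standard route forms of the criteria [7]. The forms in [12] also accept colliders that are ancestors of $Z$ (strict ancestors for AMP and MVR CGs). This changes no separation, because a route can descend from such a collider to $Z$ by a shortest path and return the same way. For MVR CGs, [12] uses paths in place of routes, which is equivalent by [7, Lemma 2].

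Let $A$ and $C$ be distinct non-adjacent nodes, both adjacent to $B$. We call $(A,B,C)$ a *v-structure* if $B$ is a collider on the route $A,B,C$ or, in an LWF CG, if $A\to B\leftarrow C$. For example, an induced $A-B-C$ is a v-structure only in an MVR CG. A triple $(A,B,C)$ with $B\to C$ is never a v-structure. Two CGs *match* if they have the same adjacencies and the same v-structures, each CG being read in its own interpretation.

The following facts are well known. We prove them for completeness.

**Lemma 1.** *(a) In a CG of any interpretation, two non-adjacent nodes are separated by a set that contains no node later than both of them.*

*(b) Markov equivalent CGs match, whatever their interpretations.*

## 3. Feasible splits

Let a component $K$ of $G$ be partitioned into non-empty sets $U$ and $L$. An edge $A-B$ with $A\in U$ and $B\in L$ is *crossing*, and we always name its ends in this order. The *split* $(U,L)$ replaces each crossing edge by $A\to B$.

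**Definition 1. Feasible split for MVR CGs [12].** The split is feasible if

- (M1) $U\subseteq nb_G(B)$ for all $B\in nb_G(U)$,
- (M2) $pa_G(U)\subseteq pa_G(B)$ for all $B\in nb_G(U)$,
- (M3) $nb_G(A)\cap L$ is complete for all $A\in nb_G(L)$.

**Definition 2. Feasible split for AMP CGs [12].** The split is feasible if

- (A1) $L\subseteq nb_G(A)$ for all $A\in nb_G(L)$,
- (A2) $nb_G(L)$ is complete,
- (A3) $pa_G(nb_G(L))\subseteq pa_G(B)$ for all $B\in L$.

A CG with no feasible split is *maximally oriented*. One may or may not require $U$ and $L$ to be connected in these definitions. Every split that we construct has connected parts, so our results hold under both conventions.

We will check feasibility one crossing edge at a time.

**Definition 3. Shielded split.** A split of an MVR CG is shielded if $U$ is connected and, for each crossing edge $A-B$, every node of $bd_G(A)\setminus\{B\}$ is adjacent to $B$.

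A split of an AMP CG is shielded if $L$ is connected and, for each crossing edge $A-B$, every node of $nb_G(B)\setminus\{A\}$ is adjacent to $A$ and every node of $pa_G(A)$ is adjacent to $B$.

**Lemma 2.** *A shielded split is feasible, and both of its parts are connected.*

The next lemma is the core of the article.

**Lemma 3.** *Let $G$ and $H$ be matching CGs. Assume either that $G$ is an MVR CG and $H$ has any interpretation, or that $G$ is an AMP CG and $H$ is an AMP or MVR CG. If some non-directed edge of $G$ is directed in $H$, then $G$ has a shielded split.*

The split is read off from $H$. In the MVR case we cut off a piece of a component that comes first in $H$, and in the AMP case a piece that comes last.

## 4. Translations between interpretations

**Theorem 4** (Sonntag and Peña [12])**.** *Let $G$ be a CG. In (i)–(iii), let $G'$ be any maximally oriented CG that has the same interpretation as $G$ and is Markov equivalent to it.*

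*(i) An MVR CG $G$ is Markov equivalent to some AMP CG iff $G'$ has no induced subgraph $A-B-C$, i.e. no bidirected flag.*

*(ii) An AMP CG $G$ is Markov equivalent to some MVR CG iff $G'$ has no induced subgraph $A-B-C$.*

*(iii) An MVR CG $G$ is Markov equivalent to some LWF CG iff $G'$ has no non-directed edge.*

*(iv) An LWF CG $G$ is Markov equivalent to some MVR CG iff $(G_{cl(K)})^m$ is chordal for every component $K$ of $G$.*

As an example, consider $A\to C-D\leftarrow B$. As an MVR CG it is maximally oriented, since both possible splits violate (M2). It can therefore be translated to an AMP CG but not to an LWF CG. As an LWF CG it has no MVR translation, because the moral closure of $\{C,D\}$ is a chordless cycle of length four.

The MVR CG $A-B-C$ shows why the conditions refer to $G'$. It is itself a bidirected flag, yet two feasible splits turn it into the DAG $A\to B\leftarrow C$.

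## 5. Sequences of splits and mergings

This section is not needed for Theorem 4.

**Definition 4. Feasible merging for AMP CGs [12].** Let $U$ and $L$ be components of $G$ and let $P=pa_G(L)\cap U$. Merging them replaces each edge $A\to B$ with $A\in U$ and $B\in L$ by $A-B$. The merging is feasible if

1. $P\subseteq pa_G(B)$ for all $B\in L$,
2. $P$ is complete,
3. $pa_G(P)\subseteq pa_G(B)$ for all $B\in L$,
4. no node of $pa_G(L)\setminus U$ can be reached from $U$ by following non-directed edges and forward directed edges.

The numbering of the next theorem leaves room for Lemma 5, which belongs to the proof of Theorem 4 in Appendix B.

**Theorem 6** (Sonntag and Peña [12])**.** *If $G$ and $H$ are Markov equivalent AMP CGs, then some sequence of feasible splits and mergings turns $G$ into $H$.*

The original proof passes through the largest deflagged graphs of Roverato and Studený [10]. Ours uses Lemma 3 to give the two CGs the same components. It then adapts Chickering's covered edge reversals for DAGs [3] from nodes to components.

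## 6. Summary and conclusion

We have reproved the four conditions for translating to and from MVR CGs. For AMP and MVR CGs the reason behind them is that a non-directed edge of a maximally oriented CG stays non-directed in every translation covered by Theorem 4. The conditions then exclude exactly those configurations of such edges that the two interpretations read differently. The condition for translating LWF CGs to AMP CGs, left open in [12], has not been addressed here.

## Appendix A: Proofs for Sections 2 and 3

**Proof of Lemma 1.** (a) Let $A$ and $B$ be non-adjacent, with $h(A)\le h(B)$. Let $Z$ consist of the nodes other than $A$ that are earlier than $B$. If the CG is an LWF CG, or if it is an AMP CG and $h(A)=h(B)$, add to $Z$ the nodes other than $A$ and $B$ that have rank $h(B)$.

Assume that $\rho$ is a $Z$-open route from $A$ to $B$. It has no node later than $B$, since otherwise a section of greatest rank would avoid $Z$ and be flanked by two edges pointing to it. Hence the final section $\sigma$ is either all of $\rho$ or is entered by an edge $X\to Y$. In the latter case $X$ is a non-collider, or lies in a non-collider section, so $X\notin Z$. Since $X$ is earlier than $B$, this gives $X=A$. Each possibility is now contradictory:

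- *LWF.* The section $\sigma$ avoids $Z$, so its nodes are among $A$ and $B$. As these are non-adjacent, $\sigma$ is the single node $B$. But then $A\to B$.
- *AMP or MVR, with $h(A)<h(B)$.* The section $\sigma$ is entered by $A\to Y$, and $Y\ne B$. So $Y$ is a collider outside $Z$.
- *AMP or MVR, with $h(A)=h(B)$.* Here $\sigma=\rho$. Its second node is neither $A$ nor $B$, so it is a non-collider in $Z$ (AMP) or a collider outside $Z$ (MVR).

(b) Adjacent nodes cannot be separated, so by (a) the independence model determines the adjacencies. Let $A$ and $C$ be non-adjacent and both adjacent to $B$, and let $Z$ separate $A$ and $C$. The route $A,B,C$ is not $Z$-open. In each interpretation this means that $(A,B,C)$ is a v-structure iff $B\notin Z$. □

**Proof of Lemma 2.** *MVR.* Let $B\in nb_G(U)$. If $A\in U$ is adjacent to $B$, then so are the neighbours of $A$ in $U$. Since $U$ is connected, (M1) follows. Every parent of $U$ is then adjacent to $B$ and earlier than $B$, which gives (M2). Condition (M3) is immediate from Definition 3. By (M1) and (M3) the set $nb_G(U)$ is complete. So a path in $K$ between nodes of $L$ can bypass $U$, and $L$ is connected.

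*AMP.* In the same way, the connectedness of $L$ gives (A1). Any two nodes of $nb_G(L)$ are then neighbours of a common $B\in L$, so they are adjacent, which is (A2). By (A1), every parent of $nb_G(L)$ is adjacent to every $B\in L$, and it is earlier than $B$, which gives (A3). Finally, (A2) lets paths between nodes of $U$ bypass $L$, so $U$ is connected. □

**Proof of Lemma 3.** Let $K$ be the component of $G$ that contains the edge. The nodes of $K$ do not all have the same rank in $H$.

*$G$ is an MVR CG.* Among the nodes of $K$ that are earliest in $H$, let $U$ be a maximal subset that is connected in $G$. Let $L=K\setminus U$, which is non-empty. Each crossing edge $A-B$ appears in $H$ as $A\to B$. If some $X\in bd_G(A)\setminus\{B\}$ were not adjacent to $B$, then $(X,A,B)$ would be a v-structure of $G$ but not of $H$. So the split is shielded.

*$G$ is an AMP CG.* Among the nodes of $K$ that are latest in $H$, let $L$ be a maximal subset that is connected in $G$. Let $U=K\setminus L$, which is non-empty. Again each crossing edge $A-B$ appears in $H$ as $A\to B$. If some $X\in pa_G(A)$ were not adjacent to $B$, then $(X,A,B)$ would be a v-structure of $G$ but not of $H$.

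If $X\in nb_G(B)\setminus\{A\}$, then $X$ is not later than $B$ in $H$, so $H$ contains $A\to B\leftarrow X$ or $A\to B-X$. If $X$ were not adjacent to $A$, then $(A,B,X)$ would be a v-structure of $H$ but not of $G$. So the split is shielded. □

## Appendix B: Lemmas and proofs for Section 4

In (i)–(iii) we may assume that $G=G'$, since the two CGs have the same independence model.

### Translations between MVR CGs and AMP CGs

**Proof of Theorem 4(i) and (ii).** Let $H$ be a translation of $G$, and assume that $G$ has an induced subgraph $A-B-C$. By Lemmas 1–3, the two CGs match and both edges are non-directed in $H$ too. But then $(A,B,C)$ is a v-structure in the MVR CG and not in the AMP CG, a contradiction.

Conversely, if $G$ has no such subgraph, then its components are complete. By Lemma 5, $G$ itself, read in the other interpretation, is a translation. □

The following statement is also in [12, Lemma 15]. We prove it directly.

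**Lemma 5.** *A CG with complete components has the same independence model in the AMP and MVR interpretations.*

*Proof.* Take a route between distinct nodes that is $Z$-open in one of the two interpretations. Consider a section $V_0-\dots-V_k$ with $k\geq2$. In either interpretation, each of $V_0$ and $V_k$ is a collider exactly when a directed edge flanks the section at that end and points to it.

If $V_0\neq V_k$, replace the section by the edge $V_0-V_k$. This changes the status of no remaining node. If $V_0=V_k$, replace the section by this single node. When it is in $Z$, both flanking edges exist and point to it, so it is a collider. When it is not in $Z$, no flanking edge points to it, so it is a non-collider. In every case the route stays $Z$-open.

After all such replacements, no two consecutive edges are non-directed. The two interpretations agree on the colliders of such a route, so it is $Z$-open in both. □

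### Translation of MVR CGs to LWF CGs

**Proof of Theorem 4(iii).** If $G$ has no non-directed edge, then it is a DAG and is its own translation.

Conversely, let $H$ be an LWF translation, and assume that $G$ has a component $K$ with at least two nodes. Choose $A\in K$ and consider the split $(\{A\},K\setminus\{A\})$. By Lemmas 1–3, each crossing edge $A-B$ is non-directed in $H$. Hence no triple $(X,A,B)$ is a v-structure of $H$, nor therefore of $G$. As $G$ is an MVR CG, this means that every $X\in bd_G(A)\setminus\{B\}$ is adjacent to $B$. The split is thus shielded, and feasible by Lemma 2, a contradiction. □

### Translation of LWF CGs to MVR CGs

For sufficiency we use two classical results. A node is *simplicial* if the nodes adjacent to it form a complete set. A *complex* is an induced subgraph $A\to B_1-\dots-B_m\leftarrow C$ with $m\geq1$.

- *Dirac [5].* A chordal graph that is not complete has two non-adjacent simplicial nodes. In particular, a chordal graph has a simplicial node outside any complete proper subset of its nodes.
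- *Frydenberg [6]; see also [13].* LWF CGs with the same adjacencies and the same complexes are Markov equivalent.

The sufficiency statement is due to Andersson et al. [1], and we give the usual elimination argument for it. For necessity we follow a chordless cycle as in [12], but we treat separately the case where the cycle uses an edge that is not in $G$.

**Proof of Theorem 4(iv).** Write $M_K=(G_{cl(K)})^m$, and recall that $pa_G(K)$ is complete in $M_K$.

*Necessity.* Let $H$ be an MVR translation, and assume that some $M_K$ has a chordless cycle $\Gamma$ of length at least four. If three consecutive nodes of $\Gamma$ formed $A\to B\leftarrow C$ in $G$, then $A$ and $C$ would lie in $pa_G(K)$ and give a chord. So no three consecutive nodes form a v-structure in $G$ or, by Lemma 1(b), in $H$.

If all edges of $\Gamma$ are edges of $G$, then they are edges of $H$. A node of $\Gamma$ that is latest in $H$ then forms a v-structure of $H$ with the two nodes next to it, a contradiction.

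Otherwise $\Gamma$ has an edge between two nodes $P,Q\in pa_G(K)$ that are not adjacent in $G$. As $\Gamma$ is chordless, its other nodes lie in $K$. The rest of $\Gamma$ is a path from $P$ to $Q$ in $H$. It has no colliders, since a collider on it would give a v-structure. It is therefore $Z$-open for every $Z$ that avoids $K\cup\{P,Q\}$. But by Lemma 1(a), some such $Z$ separates $P$ and $Q$ in $G$, a contradiction.

*Sufficiency.* For each component $K$, use Dirac's theorem to delete the nodes of $K$ from $M_K$ one at a time, each being simplicial when it is deleted. Direct each non-directed edge of $G$ towards the end that is deleted first. The result is a DAG $D$ in which $pa_D(B)$ is complete in $M_K$ for every $B\in K$.

Let $A\to B\leftarrow C$ be a complex of $D$ with $B\in K$. Then $A$ and $C$ are adjacent in $M_K$ but not in $G$. So both lie in $pa_G(K)$, and the complex is also one of $G$.

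Conversely, a complex of $G$ with $m\geq2$ would form a chordless cycle of length $m+2$ in some $M_K$. So every complex of $G$ has $m=1$ and is kept in $D$. By Frydenberg's theorem, $D$ is Markov equivalent to $G$. Being a DAG, it is the required MVR CG. □

## Appendix C: Lemmas and proofs for Section 5

**Lemma 7.** *Let $G_1$ result from a shielded split $(U,L)$ of an AMP CG $G$. Then $G_1$ is a CG that matches $G$, and the merging of $U$ and $L$ in $G_1$, which restores $G$, is feasible.*

*Proof.* Doubling the ranks of $G$ and adding one on $L$ gives ranks for $G_1$. The only triples whose collider status changes are $A-B-X$ and $X\to A-B$, where $A-B$ is crossing. Their ends are adjacent by Definition 3, so the two CGs match.

By Lemma 2, $U$ and $L$ are components of $G_1$. Since $pa_{G_1}(L)\cap U=nb_G(L)$, conditions 1–3 of Definition 4 follow from (A1)–(A3). Condition 4 holds because the parents of $L$ outside $U$ are earlier than $U$. □

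**Proof of Theorem 6.** By Lemma 1, $G$ and $H$ match. Apply shielded splits to each of them for as long as possible. By Lemmas 2 and 7, these steps are feasible, can be undone by feasible mergings, and preserve matching. By Lemma 3, applied in both directions, the resulting CGs have the same non-directed edges.

It thus suffices to connect two matching AMP CGs $G$ and $H$ with the same non-directed edges. Call a directed edge *reversed* if it points in opposite directions in $G$ and $H$. We use induction on the number of reversed edges. If there are none, then $G=H$.

Among the components that meet a reversed edge, let $S$ be one that is latest in $H$. Every reversed edge at $S$ then points into $S$ in $H$ and out of $S$ in $G$. Among the components joined to $S$ by a reversed edge, let $T$ be one that is earliest in $G$. All edges between $S$ and $T$ are reversed. Let $F$ be obtained from $G$ by merging $S$ and $T$.

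First, $F$ is a CG. Otherwise $G$ would contain a chain of components $S\to R_1\to\dots\to R_k\to T$ with $k\geq1$. By the choice of $T$, the first step is not reversed, so $R_1$ is later than $S$ in $H$. By the choice of $S$, the next step is not reversed either, and so on along the chain. Then $T$ is later than $S$ in $H$, which is false.

Second, let $A\in S$ and $B\in T$ be adjacent, so that $A\to B$ is in $G$ and $B\to A$ is in $H$. Every $X\in bd_G(B)\setminus\{A\}$ is adjacent to $A$, since otherwise $(A,B,X)$ is a v-structure of $G$ but not of $H$. Symmetrically, every node of $bd_H(A)\setminus\{B\}$ is adjacent to $B$. Moreover, $bd_F(B)=bd_G(B)$. We also have $bd_F(A)\subseteq bd_H(A)$, because the edges pointing into $S$ in $G$ are not reversed and the edges between $S$ and $T$ point into $S$ in $H$. Hence both splits $(S,T)$ and $(T,S)$ of $F$ are shielded.

The first of these splits gives $G$, so by Lemma 7 the merging from $G$ to $F$ is feasible and $F$ matches $G$. The second is feasible by Lemma 2. By Lemma 7 it gives a CG that matches $H$, and this CG has the same non-directed edges as $H$ and fewer reversed edges than $G$. This completes the induction. □
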